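# THE HIGHER-ORDER POWER METHOD: AN ELEMENTARY CONVERGENCE PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the convergence theorem of Regalia and Kofidis [1] for the higher-order power method. For every real tensor, and every initialization at which the first step is defined, the iterates converge to a single stationary point, which is a local extremum of the intended type unless it is a saddle point. Earlier proofs of convergence in this generality quote the Łojasiewicz gradient inequality. We derive the polynomial case of that inequality directly, by minimizing one penalty function and reading its minimizers as matrix eigenvalues. The argument also covers the symmetric algorithm for convex or concave forms of even order, up to an alternating sign in the concave case. Two examples show that saddle points can attract open sets, so the symmetric theorem of [1] also needs an exceptional set.

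## 1. PROBLEM STRUCTURE

With a real tensor $\mathcal T$ of order $k\ge2$ we associate the multilinear form

$$f(\mathbf u)=\sum_{i_1,\ldots,i_k}\mathcal T_{i_1,\ldots,i_k}\,\mathbf u^{(1)}_{i_1}\cdots\mathbf u^{(k)}_{i_k},$$

where $\mathbf u$ stacks the vectors $\mathbf u^{(1)},\ldots,\mathbf u^{(k)}$. Norms are Euclidean, and $\nabla_i$ denotes the gradient with respect to $\mathbf u^{(i)}$. Let $S$ be the set on which every $\mathbf u^{(i)}$ has unit norm. Finding a best rank-one approximant to $\mathcal T$ amounts to maximizing $|f|$ over $S$ [1], [2].

The stationary points of $f$ on $S$ are the solutions of

$$\nabla_i f(\mathbf u)=f(\mathbf u)\,\mathbf u^{(i)},\qquad i=1,\ldots,k.\tag{1}$$

A *saddle point* is a stationary point which is neither a local maximum nor a local minimum. For a fixed sign $\varepsilon=\pm1$, the higher-order power method [2] passes from $\mathbf u(n)$ to $\mathbf u(n+1)$ through the successive updates

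$$\mathbf u^{(i)}\leftarrow\varepsilon\,\frac{\nabla_i f(\mathbf u)}{\|\nabla_i f(\mathbf u)\|},\qquad i=1,\ldots,k,\tag{2}$$

each using the latest values of the other vectors. We shall prove:

**Theorem 1** *Let $\mathbf u(0)\in S$ satisfy $\nabla_1f(\mathbf u(0))\ne\mathbf 0$. Then all updates (2) are defined, $\sum_n\|\mathbf u(n+1)-\mathbf u(n)\|<\infty$, and $\mathbf u(n)$ converges to a stationary point. For $\varepsilon=+1$ (resp., $\varepsilon=-1$), the values $f(\mathbf u(n))$ are nondecreasing (resp., nonincreasing), and the limit is a local maximum (resp., minimum) of $f$ on $S$ unless it is a saddle point.*

This is Theorem 2 of [1] with its exceptional set made explicit. That set is described in [1] as including the saddle points and the initial conditions leading to them. By Theorem 1 it need contain nothing else, apart from points where the first update divides by zero.

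The argument in [1] establishes convergence of the values $f(\mathbf u(n))$ only. Convergence of the vectors was obtained for almost all tensors by Wang and Chu [3], and for all tensors by Uschmajew [4], whose proof is the simplest we know. It converts (2) into unnormalized alternating least squares and then applies a theorem of [5]. A shifted symmetric algorithm is treated in [6]. Both [4] and [6] rest on the gradient inequality of Łojasiewicz [7]. The recent analysis [8] avoids that inequality, but assumes an isolated accumulation point to obtain convergence of the whole sequence.

The difficulty thus lies in the gradient inequality. In arbitrary dimension, the proofs known to us use the structure theory of semianalytic, semialgebraic or o-minimal sets [7], [9], [10], or resolution of singularities [11]. An elementary treatment for at most three variables appears in [12, App. A]. Our simplification is to replace this machinery by the short proof of Lemma 1 below. We also work directly with (2), with no passage through least squares.

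## 2. GRADIENT INEQUALITY

We need one classical fact about functions of a single variable, the Puiseux expansion of eigenvalues (e.g., [13, Ch. II, §1]).

**Property 1** *Let $\mathbf M(\tau)$ be a $D\times D$ matrix with entries polynomial in $\tau$, and let $q=D!$. For small $s\neq0$, the eigenvalues of $\mathbf M(s^{-q})$ are the values of finitely many analytic functions of $s$, each having at worst a pole at $s=0$.*

To recall why, choose $d$ so that $t^d\mathbf M(1/t)$ is polynomial in $t$, and remove repeated factors from its characteristic polynomial. The discriminant is then a nonzero polynomial in $t$, so the roots are simple and locally analytic in a small punctured disc. One circuit about $t=0$ permutes them and $q$ circuits restore them, so they are single-valued in $s$ when $t=s^q$. Being bounded, they extend analytically to $s=0$. It remains to divide by $s^{qd}$. ◇

**Lemma 1 (Łojasiewicz)** *Let $F$ be a real polynomial on $\mathbb R^N$ and $B$ a bounded set. There exist an integer $q\ge1$ and constants $c,t_0>0$ such that*

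$$\|\nabla F(\mathbf x)\|\ge c\,F(\mathbf x)^{1-1/q}\qquad\text{whenever }\mathbf x\in B,\ \ 0<F(\mathbf x)<t_0.$$

For the proof, fix an odd integer $m>2\deg F$, and for $t>0$ introduce the penalty function

$$E_t(\mathbf y)=\|\nabla F(\mathbf y)\|^2+\Big(\frac{F(\mathbf y)}{t}-1\Big)^2+t^2\sum_{i=1}^N y_i^{m+1}.\tag{3}$$

All three terms are nonnegative, and the last ensures that $E_t$ attains its minimum over $\mathbb R^N$. It is enough to find $q$ and $c_1>0$ for which

$$\min_{\mathbf y}E_t(\mathbf y)\ge c_1\,t^{2-2/q}\qquad\text{for all small }t>0.\tag{4}$$

Indeed, taking $\mathbf y=\mathbf x\in B$ and $t=F(\mathbf x)$ cancels the middle term and gives $\|\nabla F(\mathbf x)\|^2\ge c_1t^{2-2/q}-Ct^2$, with $C$ independent of $\mathbf x$. For small $t$ the right-hand side is at least $\frac12c_1t^{2-2/q}$.

*The minimizers are eigenvalues.* At a minimizer $\mathbf y$, the equations $\partial E_t/\partial y_i=0$ take the form

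$$y_i^m=Q_i(\mathbf y,1/t),\qquad i=1,\ldots,N,\tag{5}$$

where the $Q_i$ are fixed polynomials of total degree less than $m$ in $\mathbf y$. Let the vector $\mathbf v(\mathbf y)$ list the $m^N$ monomials in which every exponent is less than $m$. Any other monomial contains a factor $y_i^m$, so (5) rewrites it in terms of monomials of lower total degree. By induction on the degree, it becomes a linear combination of the entries of $\mathbf v(\mathbf y)$, with coefficients polynomial in $1/t$. Hence there are fixed polynomial matrices $\mathbf M_i$ such that every minimizer satisfies

$$\mathbf M_i(1/t)\,\mathbf v(\mathbf y)=y_i\,\mathbf v(\mathbf y),\qquad i=1,\ldots,N.$$

One entry of $\mathbf v(\mathbf y)$ is $1$, so $y_i$ is an eigenvalue of $\mathbf M_i(1/t)$.

Now set $q=(m^N)!$ and $t=s^q$. By Property 1 there are finitely many curves $\boldsymbol\gamma(s)\in\mathbb C^N$, analytic near $s=0$ except for a possible pole there, such that for each small $s>0$ every minimizer of $E_t$ is one of the points $\boldsymbol\gamma(s)$.

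*On each curve, one term of (3) is large.* Fix $\boldsymbol\gamma$, and consider those small $s>0$ for which $\mathbf y=\boldsymbol\gamma(s)$ is real. Below, $c'$ denotes a positive constant depending on $\boldsymbol\gamma$ but not on $s$.

(a) Suppose $\boldsymbol\gamma$ has a pole. Then some coordinate satisfies $|y_i|\ge c'/s\ge1$, and the third term of (3) is at least $t^2y_i^2\ge c'^2s^{2q-2}$.

(b) Suppose $F(\boldsymbol\gamma(s))/s^q$ does not tend to $1$ as $s\to0$. This function is analytic or has a pole at $0$, so it stays away from $1$. The second term of (3) is then at least $c'\ge c's^{2q-2}$.

(c) Otherwise, $\boldsymbol\gamma$ is analytic at $0$ and the power series of $F(\boldsymbol\gamma(s))$ begins with $s^q$. Differentiation gives

$$\sum_i\frac{\partial F}{\partial y_i}(\boldsymbol\gamma(s))\,\gamma_i'(s)=qs^{q-1}+O(s^q).$$

Since $\boldsymbol\gamma'$ is bounded near $0$, the first term of (3) is at least $c's^{2q-2}$.

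As $s^{2q-2}=t^{2-2/q}$ and there are only finitely many curves, (4) follows. ◇

**Remark:** Differentiating $F$ along a curve on which its gradient is small is the classical route to this inequality; see in particular [9], [10]. Adding high even powers to turn a polynomial minimization into an eigenvalue problem is a device of Hanzon and Jibetean [14], based on the Stetter–Möller matrix method; see also [15]. What we have not found elsewhere is the penalty (3), with its three-case bound, which lets this device take the place of quantifier elimination and curve selection. The resulting $q$ is far larger than that of [10], but its size plays no role here.

The passage from Lemma 1 to convergence is the standard telescoping argument (cf. [5]).

**Lemma 2** *Let $F$ be a real polynomial and $\mathbf x(n)$ a bounded sequence with $F(\mathbf x(n))\to0$. Write $\delta_n=\|\mathbf x(n+1)-\mathbf x(n)\|$, and suppose that for some $a,b>0$ and all $n$,*

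$$F(\mathbf x(n))-F(\mathbf x(n+1))\ge a\,\delta_n^2,\qquad\|\nabla F(\mathbf x(n))\|\le b\,\delta_n.\tag{6}$$

*Then $\sum_n\delta_n<\infty$, and $\mathbf x(n)$ converges to a zero of $\nabla F$.*

To see this, note that $F_n=F(\mathbf x(n))$ decreases to $0$. If some $F_n$ vanishes, the sequence is constant from then on. If not, Lemma 1 gives $0<cF_n^{1-1/q}\le b\delta_n$ for large $n$, and concavity of $t^{1/q}$ yields

$$F_n^{1/q}-F_{n+1}^{1/q}\ \ge\ \frac{F_n-F_{n+1}}{q\,F_n^{1-1/q}}\ \ge\ \frac{ac}{qb}\,\delta_n.$$

The left-hand side telescopes. In either case $\sum_n\delta_n<\infty$, so $\mathbf x(n)$ converges, and (6) forces $\nabla F=\mathbf 0$ at the limit. ◇

## 3. NONSYMMETRIC TENSOR CASE

We now prove Theorem 1. Replacing $\mathcal T$ by $\varepsilon\mathcal T$, we may take $\varepsilon=+1$. The task is to verify the two estimates (6), whose least-squares counterparts are Propositions 9 and 10 of [4]. For a unit vector $\mathbf w$, a vector $\mathbf g\ne\mathbf 0$, and $\mathbf w_+=\mathbf g/\|\mathbf g\|$, expanding the square shows that

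$$\langle\mathbf g,\mathbf w_+-\mathbf w\rangle=\tfrac12\|\mathbf g\|\,\|\mathbf w_+-\mathbf w\|^2.\tag{7}$$

Consider one update (2), with $\mathbf g=\nabla_if(\mathbf u)$. By multilinearity, it raises $f$ from $\langle\mathbf g,\mathbf u^{(i)}\rangle$ to $\|\mathbf g\|$. The first update produces the value $\lambda_0=\|\nabla_1f(\mathbf u(0))\|>0$. By induction, every update therefore has $\|\mathbf g\|\ge\lambda_0$ and is well defined. Adding (7) over the $k$ updates of a sweep gives

$$f(\mathbf u(n+1))-f(\mathbf u(n))\ge\tfrac12\lambda_0\,\delta_n^2,\qquad\delta_n=\|\mathbf u(n+1)-\mathbf u(n)\|.\tag{8}$$

Since $S$ is compact, $f(\mathbf u(n))$ increases to a finite limit $\lambda>0$. Introduce the polynomial

$$F(\mathbf u)=\lambda-f(\mathbf u)\Big[1+\tfrac12\big(k-\|\mathbf u\|^2\big)\Big].$$

On $S$ we have $\|\mathbf u\|^2=k$, so that

$$F=\lambda-f,\qquad\nabla_iF=f\,\mathbf u^{(i)}-\nabla_if.$$

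Thus $F(\mathbf u(n))\to0$, and (8) is the first estimate in (6).

For the second, observe that $\nabla_if$ does not depend on $\mathbf u^{(i)}$. Just after the $i^{th}$ update we therefore have $\nabla_if=\|\mathbf g\|\mathbf u^{(i)}=f\,\mathbf u^{(i)}$, i.e., $\nabla_iF=\mathbf 0$. This occurs at a point of $S$ within distance $\delta_n$ of $\mathbf u(n)$. If $L$ is a Lipschitz constant for $\nabla F$ on $S$, it follows that $\|\nabla_iF(\mathbf u(n))\|\le L\delta_n$ for each $i$, whence

$$\|\nabla F(\mathbf u(n))\|\le\sqrt k\,L\,\delta_n.$$

By Lemma 2, $\sum_n\delta_n<\infty$ and $\mathbf u(n)$ converges to a solution of (1).

Finally, rotating one vector of the limit through a small angle $\theta\ne0$ changes $f$ from $\lambda$ to $\lambda\cos\theta<\lambda$, by (1). The limit is thus not a local minimum, and must be a local maximum or a saddle point. (If all the vectors are one-dimensional, $S$ is finite and every point is a local maximum.) ◇

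## 4. SYMMETRIC TENSOR CASE

For a symmetric $p\times\cdots\times p$ tensor and $\mathbf w\in\mathbb R^p$, we now write $f(\mathbf w)=\sum\mathcal T_{i_1,\ldots,i_k}\mathbf w_{i_1}\cdots\mathbf w_{i_k}$, and let $S$ be the unit sphere. The stationary points on $S$ are the solutions of $\nabla f(\mathbf u)=kf(\mathbf u)\mathbf u$, and the symmetric algorithm is

$$\mathbf u(n+1)=\frac{\nabla f(\mathbf u(n))}{\|\nabla f(\mathbf u(n))\|}.\tag{9}$$

**Theorem 2** *Let $k$ be even, let $f$ be convex on $\mathbb R^p$, and let $\mathbf u(0)\in S$ satisfy $\nabla f(\mathbf u(0))\ne\mathbf 0$. Then (9) is defined for all $n$, the values $f(\mathbf u(n))$ are nondecreasing, and $\mathbf u(n)$ converges to a stationary point. The limit is a local maximum of $f$ on $S$, unless it is a saddle point or $\mathbf u(0)$ was already stationary. For concave $f$ the same holds for $(-1)^n\mathbf u(n)$, with nonincreasing values and a local minimum.*

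This is Theorem 3 of [1], with a correction. No exceptions are listed there, but a stationary $\mathbf u(0)$ never moves (up to sign), and Example 2 below shows that saddle points do occur as limits.

We may assume $f$ convex: since $\nabla f$ is odd, $(-1)^n\mathbf u(n)$ is the sequence which (9) generates for $-f$. Being even and convex, $f$ has minimum value $f(\mathbf 0)=0$, so $\nabla f(\mathbf u(0))\neq\mathbf 0$ implies $f(\mathbf u(0))>0$.

Put $\mathbf g=\nabla f(\mathbf u(n))$. Euler's identity gives $\|\mathbf g\|\ge\langle\mathbf g,\mathbf u(n)\rangle=kf(\mathbf u(n))$. Using convexity as in [1], and then (7), we obtain

$$f(\mathbf u(n+1))-f(\mathbf u(n))\ge\langle\mathbf g,\mathbf u(n+1)-\mathbf u(n)\rangle=\tfrac12\|\mathbf g\|\,\delta_n^2.$$

By induction, $\|\mathbf g\|\ge kf(\mathbf u(0))>0$ at every step, and $f(\mathbf u(n))$ increases to some $\lambda>0$. The first estimate in (6) therefore holds for

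$$F(\mathbf w)=\lambda-f(\mathbf w)\Big[1+\tfrac k2\big(1-\|\mathbf w\|^2\big)\Big].$$

Moreover $\nabla F(\mathbf u(n))=\langle\mathbf g,\mathbf u(n)\rangle\mathbf u(n)-\mathbf g$, whose norm is the distance from $\mathbf g$ to the line spanned by $\mathbf u(n)$. Hence

$$\|\nabla F(\mathbf u(n))\|\le\big\|\,\mathbf g-\|\mathbf g\|\,\mathbf u(n)\big\|=\|\mathbf g\|\,\delta_n.$$

As $\nabla f$ is bounded on $S$, Lemma 2 gives convergence to a stationary point $\mathbf u_*$.

It remains to rule out a local minimum when $\mathbf u(0)$ is not stationary, in which case $f(\mathbf u(0))<\lambda$. This is immediate if $f(\mathbf u(n))<\lambda$ for all $n$. Otherwise $\mathbf u(n)\ne\mathbf u(n+1)=\mathbf u_*$ for some $n$, and $\langle\mathbf u(n),\mathbf u_*\rangle=kf(\mathbf u(n))/\|\mathbf g\|>0$. The distinct points $\mathbf u_*$ and $\mathbf u(n)/\langle\mathbf u(n),\mathbf u_*\rangle$ lie in the hyperplane $\langle\mathbf w,\mathbf u_*\rangle=1$, and at both of them $\nabla f$ is normal to it. Both therefore minimize the convex function $f$ on this hyperplane, so $f=\lambda$ on the segment joining them. Every $\mathbf w\ne\mathbf u_*$ on the segment has $\|\mathbf w\|>1$, so $f(\mathbf w/\|\mathbf w\|)<\lambda$, and $\mathbf u_*$ is not a local minimum. ◇

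## 5. EXCEPTIONAL INITIALIZATIONS

One might hope that the initial conditions leading to saddle points always form a set of measure zero. This fails for both algorithms.

**Example 1.** Take the $2\times2\times2$ tensor whose nonzero entries are

$$\mathcal T_{000}=2,\qquad\mathcal T_{011}=\mathcal T_{101}=\mathcal T_{110}=1,\qquad\mathcal T_{111}=-1$$

(compare the example of sublinear convergence in [16, Example 1.3]). Let the three vectors be positive multiples of $(1,x)$, $(1,y)$ and $(1,z)$. For $\varepsilon=+1$, the first update in (2) reads

$$x\leftarrow\frac{y+z-yz}{2+yz}=\frac{1-(1-y)(1-z)}{2+yz},$$

and the others follow by symmetry. For $0<r<1$, a sweep thus maps $(0,r]^3$ into $(0,r-r^2/2]^3$. Every initial condition in $(0,1)^3$ consequently leads to $x=y=z=0$. This is a saddle point, since along $x=y=z$,

$$f=\frac{2+3x^2-x^3}{(1+x^2)^{3/2}}=2-x^3+O(x^4).\qquad◇$$

**Example 2.** On $\mathbb R^2$, take $f(\mathbf w)=2\|\mathbf w\|^4-w_0w_1^3$. The Hessian of the first term is at least $8\|\mathbf w\|^2\mathbf I$, while that of the second has Frobenius norm at most $\sqrt{18}\,\|\mathbf w\|^2$, so $f$ is convex. With $\mathbf u$ a positive multiple of $(1,x)$, algorithm (9) becomes

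$$x\leftarrow x\,\frac{8+8x^2-3x}{8+8x^2-x^3}.$$

For $0<x<1$ the fraction lies strictly between $0$ and $1$. The iterates thus decrease to a fixed point in $[0,1)$, which can only be $0$. But $f(\mathbf u)=2-x^3/(1+x^2)^2$ has no local extremum at $x=0$. ◇
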